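# Tight Welfare Bounds for Deterministic Descending Procurement Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer with a monotone submodular valuation $f$ buys from sellers with private costs, and buying from a set $S$ yields welfare $f(S)-c(S)$. Deng, Karbasi, Mirrokni, Paes Leme, Velegkas and Zuo gave a deterministic descending auction with bi-criteria guarantee $(1/2,1)$, and left open whether descending auctions can beat $1/2$.

We settle this question for deterministic auctions, along the entire trade-off. For every $\beta>0$, a deterministic descending auction can guarantee $\alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})$ if and only if $\alpha\le\beta/(1+\beta)$. The impossibility holds for coverage functions, even if the auctioneer has unlimited computation and chooses every price. The envelope of the achievable guarantees is $(\sqrt{f(\mathsf{OPT})}-\sqrt{c(\mathsf{OPT})})^2$.

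We then strengthen the theorem of Deng et al. in its own setting, where an adversary schedules the price decrements. One auction keeps the $(1/2,1)$ guarantee and also obtains a constant fraction of the envelope on every instance, up to an arbitrarily small additive error. A second auction obtains $f(\mathsf{OPT})-3\sqrt{f(\mathsf{OPT})c(\mathsf{OPT})}$ up to such an error, where no constant below $2$ can replace $3$.

## 1 Introduction

We study procurement from a set $\mathcal N$ of $n$ strategic sellers. Seller $i$ provides a service at a private cost $c_i$, and the auctioneer values sets of services by a known monotone submodular function $f$. The objective is the welfare $f(S)-c(S)$. Since this is a difference, performance is measured by two criteria: an $(\alpha,\beta)$-approximation has welfare at least $\alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})$.

Deng et al. [4] turned greedy algorithms for this objective into sealed-bid mechanisms that are incentive compatible (IC), individually rational (IR), and leave the auctioneer a non-negative surplus (NAS). Their mechanisms achieve $(1-e^{-\beta},\beta+o(1))$ for all $\beta\in[0,1]$ at once.

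They also studied *descending auctions*, in which each seller faces a falling price and may leave at any time. This format is obviously strategyproof [12, 13], and the winners never disclose their costs. The drawback is that the auctioneer can learn a seller's cost only by losing that seller. Theorem 5.2 of [4] gives a deterministic descending auction with price step $\Delta$ whose outcome satisfies

$$f(S)-c(S)\ \ge\ \tfrac12 f(\mathsf{OPT})-c(\mathsf{OPT})-n\Delta, \tag{1}$$

even when an adversary decides which undemanded seller's price falls next. This raises two questions.

- Is the coefficient $1/2$ inherent to descending auctions? This is left open in [4].
- Can a descending auction, like the sealed-bid mechanisms, perform well without knowing the ratio $c(\mathsf{OPT})/f(\mathsf{OPT})$? Bound (1) is vacuous once this ratio reaches $1/2$, and it concedes half of the welfare when the ratio is $0$.

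### 1.1 Our Results

In Section 3 we prove that the optimal coefficient for deterministic descending auctions is exactly $\beta/(1+\beta)$, for every $\beta>0$. In particular, the $1/2$ in (1) is optimal, and sealed-bid mechanisms are strictly more powerful. Achievability follows from a known threshold rule. The new part is the impossibility, which needs no complexity assumption, no bound on the number of queries, and no adversarial schedule.

In Section 4 we strengthen (1). Our first auction satisfies (1) and also comes within a constant factor of every optimal threshold guarantee simultaneously. Our second auction approaches full efficiency at the optimal rate as costs become small. Both are deterministic, use polynomially many value queries, and tolerate an adversarial schedule.

The table omits additive errors and writes $f,c$ for $f(\mathsf{OPT}),c(\mathsf{OPT})$.

| Result | Welfare of deterministic descending auctions |
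|---|---|
| Deng et al. [4] | at least $f/2-c$ |
| Theorem 3.3 | $\alpha f-\beta c$ is achievable if and only if $\alpha\le\beta/(1+\beta)$ |
| Theorem 4.1 | at least $\max\{f/2-c,\ (\sqrt f-\sqrt c)^2/20\}$ |
| Theorem 4.2 | at least $f-3\sqrt{fc}$ |

Appendix A discusses related work. All proofs are in Appendices B and C.

## 2 Preliminaries

The valuation $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$, and costs are non-negative. We write $f(i\mid S)=f(S\cup\{i\})-f(S)$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$. The welfare of $S$ is $\mathrm{SW}(S)=f(S)-c(S)$, and $\mathsf{OPT}$ is a set that maximizes it. An auction is an *$(\alpha,\beta)$-approximation* if its outcome always satisfies

$$\mathrm{SW}(S)\ge\max\{0,\ \alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})\}.$$

**Descending auctions.** Initially every seller is *active*. The auctioneer makes offers one at a time, and successive offers to the same seller decrease. A seller $i$ who is offered $p$ stays active if $p\ge c_i$, and otherwise *exits* for good. After finitely many offers, the auctioneer selects a set $S$ of active sellers and pays each the last price $p_i$ that it accepted. The auction is *deterministic* if each action is a function of $f$ and the history.

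Such auctions are IC and IR [13]. We call one *feasible* if it also satisfies NAS, that is, $p(S)\le f(S)$. A feasible auction has non-negative welfare. Our impossibility result ignores payments, allows any active sellers to be selected, and even lets the auctioneer learn the exact cost of a seller who exits.

**The adversarial setting [4].** Prices start at $p_i=f(\{i\})$, and $A$ denotes the active set. In each round a *demand oracle*, which may have memory, answers with a subset of $A$. If it answers $A$, the auction ends and buys from $A$ at the current prices. Otherwise an adversary picks an active seller outside the answer and lowers its price by $\Delta>0$. The seller exits if $p_i<c_i$. Our welfare bounds hold for every schedule. For incentives, the schedule may depend on the sellers' behavior only through observed exits.

**Clearing a set of sellers.** All our oracles use the following routine. It takes a set $Q\subseteq A$ of *waiting* sellers and a *quote* $\pi(i)\le f(\{i\})$ that may depend on the current state. To *clear* $Q$, repeat the following until $Q$ is empty.

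- If some $i\in Q$ has $p_i<\pi(i)$, then *admit* $i$ and remove it from $Q$.
- Otherwise answer $A\setminus Q$. If the resulting decrement makes a seller exit, remove that seller from $Q$.

Ties are broken by index. Let $\pi_i$ be the quote of $i$ just before its admission or exit. Then

$$c_i\le p_i<\pi_i\quad\text{at an admission},\qquad\qquad \pi_i<c_i+\Delta\quad\text{at an exit}. \tag{2}$$

Indeed, an admitted seller has $p_i<f(\{i\})$, so it has been offered $p_i$ and has accepted. An exiting seller had a price of at least $\pi_i$ before the last decrement. To *finish with* $S\subseteq A$, the oracle answers $S$ until all other sellers have exited.

## 3 The Limit of Deterministic Descending Auctions

We begin with the achievable guarantees. The following auction is cost-scaled greedy [14] with a general scaling factor, as in [16]. Its analysis is that of [4], with $2$ replaced by $1+\beta$.

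**Proposition 3.1.** *Fix $\beta>0$. Offer each seller $i$ in turn the price $f(i\mid T)/(1+\beta)$, where $T$ is the set of sellers who have accepted so far, and buy from all who accept. This auction is feasible, and its outcome satisfies*

$$\mathrm{SW}(S)\ \ge\ \frac{\beta}{1+\beta}f(O)-\beta\,c(O)\qquad\text{for every }O\subseteq\mathcal N.$$

*It can be run in the adversarial setting with an additive loss of $\beta n\Delta$.*

It is convenient to parametrize this guarantee by the auctioneer's *margin* $\gamma=\beta/(1+\beta)$. Define

$$\Phi_\gamma(O)=\gamma f(O)-\frac{\gamma}{1-\gamma}\,c(O).$$

If $f(O)>0$ and $g=1-\sqrt{c(O)/f(O)}$, expanding both sides shows that

$$\Phi_\gamma(O)=f(O)\left(g^2-\frac{(g-\gamma)^2}{1-\gamma}\right). \tag{3}$$

Hence $\sup_{\gamma\in(0,1)}\Phi_\gamma(O)=(\sqrt{f(O)}-\sqrt{c(O)})^2$ whenever $c(O)\le f(O)$. Our main theorem shows that no deterministic descending auction beats this envelope at any ratio of cost to value.

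**Theorem 3.2.** *For all $\theta,\varepsilon\in(0,1)$ there is a coverage function $f\le1$ with the following property. For every deterministic descending auction there are a cost profile $c$ and a set $O$ such that*

$$f(O)\ge1-\varepsilon,\qquad c(O)\le\theta^2+\varepsilon,\qquad \mathrm{SW}(S)\le(1-\theta)^2+\varepsilon,$$

*where $S$ is the outcome of the auction on $c$.*

The construction starts from the layered coverage functions that Feldman et al. [8] use for streaming lower bounds. The optimum is built layer by layer. Each of its members is hidden among decoys, which are random subsets of the region that earlier members leave uncovered. In a stream, the adversary presents the layers in order. An auctioneer, however, knows $f$ and chooses whom to approach, so it could test the deepest layer first and learn which outer sellers matter.

Our main idea is to make every seller a candidate for the outermost layer. The sellers form $m+1$ blocks, and each block owns a piece of the universe. A seller covers a random *main part* inside its own piece, together with a much smaller *side part*. Every possible side part occurs in every block.

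The adversary waits until $m$ blocks have each lost a seller, and puts one lost seller from each into $O$. The remaining block is still intact. Its side parts contain a copy of the next layer, supported on the region that the chosen sellers leave uncovered. The sellers in this copy receive lower costs, which is consistent with all answers given so far. Their main parts lie in a single piece, so they hardly matter. The argument then recurses on the copy.

Combining Proposition 3.1 and Theorem 3.2 gives the exact trade-off.

**Theorem 3.3.** *Let $\beta>0$. A deterministic descending auction that is an $(\alpha,\beta)$-approximation for all monotone submodular valuations exists if and only if $\alpha\le\beta/(1+\beta)$. For every larger $\alpha$, there are a coverage function and a constant $\rho>0$ such that every deterministic descending auction has welfare at most $\alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})-\rho$ on some cost profile.*

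**Remark 3.4.** The valuation and $\rho$ are fixed before the auction, so an additive error that vanishes with $\Delta$ does not help. The theorem covers every deterministic demand oracle, even under a schedule chosen by the auctioneer. It also covers deterministic posted-price mechanisms, and hence the deterministic online algorithms that [4] converts into them, even if they know $f$ and choose the arrival order. It does not bound the expected welfare of randomized auctions.

## 4 Descending Auctions without Tuning

The auction of Proposition 3.1 meets the envelope only if $\beta$ is tuned to the instance. For example, with a single seller of value $1$ and cost $0.6$, the choice $\beta=1$ of [4] buys nothing. We now give two auctions for the adversarial setting that need no tuning.

Throughout this section, $\varepsilon>0$ is an accuracy parameter, $L\ge2$ is the least integer with $3\cdot2^{-L}f(\mathcal N)\le\varepsilon$, and $\gamma_j=2^{-j}$.

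### 4.1 Strengthening the $(1/2,1)$ Guarantee

With public costs, one can run many thresholds in parallel and keep the best result, as in [11]. In an auction these runs interfere: testing a seller for one threshold may destroy the solution of another.

Algorithm 1 keeps disjoint *levels* $T_1,\dots,T_L$, where level $j$ earns margin $\gamma_j$. It dissolves them one at a time, starting from the smallest margin, and passes their sellers on to the levels with larger margins. A level whose surplus exceeds a target $\tau$ becomes the *incumbent* $I$ and is protected while the target doubles. The use of phases with growing targets and a protected previous solution comes from Balkanski et al. [2].

> **Algorithm 1: The cascade oracle**
>
> Start with $T_1=I=\emptyset$ and $\tau=\varepsilon$. A *phase* consists of three steps.
>
> 1. Set $T_2=\dots=T_L=\emptyset$ and $T_{L+1}=A\setminus(I\cup T_1)$.
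> 2. For $k=L,\dots,1$, run *stage* $k$: let $Q$ be a copy of $T_{k+1}$, and clear $Q$ with the quote
> $$\pi(i)=\max_{1\le j\le k}(1-\gamma_j)f(i\mid T_j).$$
> Each admitted seller joins a level $T_j$ that attains the maximum.
>
>    *Takeover:* if an admission to a level $j\ge2$ makes $\gamma_jf(T_j)>\tau$, set $I=T_j$ and $w=\gamma_jf(T_j)$, double $\tau$, and start a new phase immediately.
> 3. If $I=\emptyset$, finish with $T_1$. Otherwise, if $w\ge f(T_1)/2$, finish with $I$. Otherwise *dismiss* the incumbent by setting $I=\emptyset$, and start a new phase.

**Theorem 4.1.** *In the adversarial setting, Algorithm 1 gives a feasible auction that uses $O(n^2L^2)$ value queries. For every schedule and every set $O$ with $c(O)\le f(O)$, its outcome satisfies*

$$\mathrm{SW}(S)\ \ge\ \max\left\{\frac12f(O)-c(O),\ \ \frac1{20}\Big(\sqrt{f(O)}-\sqrt{c(O)}\Big)^2-\varepsilon\right\}-n\Delta .$$

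For $O=\mathsf{OPT}$, the first term recovers (1). By Theorem 3.2, the second is optimal up to the factor $20$ at every ratio of cost to value.

The analysis rests on the following observation. A seller whose last quote ignores level $j$ must already have belonged to a level of margin at least $\gamma_j$. Given the target, a larger margin means a smaller value. So all such sellers can be charged to a geometric series.

### 4.2 Markets with Small Costs

When costs are small, the useful prices are small fractions of marginal values. Algorithm 2 therefore dissolves its levels starting from the highest price. It never quotes a seller less than its marginal value to all other active sellers. As a result, an exit can barely reduce the welfare of the active set, and a guarantee obtained at one stage survives the later stages.

> **Algorithm 2: The locking oracle**
>
> Start with $T_1=\dots=T_L=Z=\emptyset$, and write $H_j=T_j\cup\dots\cup T_L$.
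>
> 1. For $k=1,\dots,L$, run *stage* $k$: clear $Q=A\setminus(H_k\cup Z)$ with the quote
> $$\pi(i)=\max\Big\{f(i\mid A\setminus\{i\}),\ \max_{k\le j\le L}\gamma_jf(i\mid H_j)\Big\}.$$
> An admitted seller joins $Z$ if the first term attains the maximum. Otherwise it joins a level $T_j$ that attains it.
> 2. Finish with $A$.

**Theorem 4.2.** *In the adversarial setting, Algorithm 2 gives a feasible auction that uses $O(n^2L^2)$ value queries. For every schedule and every set $O$, its outcome satisfies*

$$\mathrm{SW}(S)\ \ge\ f(O)-3\sqrt{f(O)\,\big(c(O)+n\Delta\big)}-\varepsilon .$$

Taking $\theta$ small in Theorem 3.2 shows that no deterministic descending auction satisfies this bound for all small $\Delta$ and $\varepsilon$ with a constant below $2$ in place of $3$.

## 5 Conclusion

We determined the exact bi-criteria trade-off for deterministic descending procurement auctions, and we gave an auction that adds a constant fraction of the whole trade-off to the $(1/2,1)$ guarantee. The constants $20$ and $3$ are not optimized, and we do not know whether a single deterministic auction attains the envelope exactly. Our hard instances are also very large, so the best guarantee as a function of $n$ remains to be determined.

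## A Related Work

**Regularized Submodular Maximization.** For public costs, Sviridenko et al. [15] obtained the guarantee $(1-1/e,1)$ up to a small error. Feldman [7] and Harshaw et al. [9] gave simpler algorithms. Nikolakaki et al. [14] introduced cost-scaled greedy, which achieves $(1/2,1)$ online. The parametrized version in [16], as described in [4], traces the curve $(\beta/(1+\beta),\beta)$. Kazemi et al. [11] study threshold rules in the streaming model.

**Lower Bounds for Clock Auctions.** Dütting et al. [5] and Afshinmehr et al. [1] prove lower bounds for ascending auctions with additive welfare and a downward-closed feasibility constraint. Our problem has no constraint, and its difficulty comes from the valuation. Theorem 5.1 of [4] shows that an exact demand oracle can fail under an adversarial schedule. That result concerns one type of oracle, whereas Theorem 3.2 concerns all deterministic auctions.

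**Budget-feasible Procurement.** Balkanski et al. [2] design deterministic clock auctions that maximize value under a budget. Cui et al. [3] also use geometrically growing targets, for submodular welfare under a budget, and obtain the guarantee $(0.0877,1)$ for monotone valuations. Eden et al. [6] treat welfare under a budget for additive valuations.

## B Omitted Details from Section 3

**Proof of Proposition 3.1.** Let $\theta=1/(1+\beta)$. In the adversarial setting, clear $\mathcal N$ with the quote $\theta f(i\mid T)$, add admitted sellers to $T$, and finish with $T$. For direct offers, take $\Delta=0$ below.

The winners' marginals telescope, so $c(S)\le p(S)\le\theta f(S)$. This gives NAS and $\mathrm{SW}(S)\ge(1-\theta)f(S)$. By (2) and submodularity, each $i\notin S$ has $\theta f(i\mid S)\le c_i+\Delta$. Hence $f(O)\le f(S)+(c(O)+n\Delta)/\theta$. Multiplying by $1-\theta$ proves the claim. ∎

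### B.1 The Recursive Construction

A *coverage instance* consists of a finite non-empty universe $U$ and sets $X_i\subseteq U$ for $i\in\mathcal N$. For a family of sets we write $X(S)=\bigcup_{i\in S}X_i$. The valuation is $f(S)=|X(S)|/|U|$, and $q(S)=1-f(S)$ is the uncovered fraction.

We use two standard estimates.

- A sum of at most $r$ independent indicators exceeds its mean by $\eta r$ with probability at most $e^{-2\eta^2r}$. The same bound holds for the lower tail [10].
- For $x\le1/2$, a set of size $r$ has at most $e^{h(x)r}$ subsets of size at most $xr$, where $h(x)=-x\ln x-(1-x)\ln(1-x)$.

Fix $a,\lambda\in(0,1)$ and define

$$\Lambda=\frac{a}{1-\lambda}\left(\frac{1-a}{\lambda}\right)^{\lambda/(1-\lambda)},\qquad \Gamma=\frac1{1-\lambda}\ln\frac1{1-a}.$$

The weighted AM–GM inequality gives, for every real $x$,

$$a+(1-a)\Lambda e^{-x}\ \ge\ \left(\frac a{1-\lambda}\right)^{1-\lambda}\left(\frac{(1-a)\Lambda e^{-x}}{\lambda}\right)^{\lambda}=\Lambda e^{-\lambda x}. \tag{4}$$

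Setting $x=0$ shows that $\Lambda\le1$.

**Lemma B.1.** *For every integer $t\ge0$ and every $\delta\in(0,1)$, there is a coverage instance with $f(\{i\})\le\delta$ for all $i$ that has the following property. For every deterministic descending auction defined on the profiles $[0,\delta]^{\mathcal N}$, there are $c\in[0,\delta]^{\mathcal N}$ and $O\subseteq\mathcal N$ such that*

1. $c(O)\le\Gamma$;
2. $q(O)\le(1-a)^t+\delta$;
3. *the outcome $S$ on $c$ satisfies* $q(S)\ge\Lambda e^{-c(S)}-\delta$.

**Proof.** We use induction on $t$. For $t=0$, take one seller who covers nothing, zero cost, and $O=\emptyset$. Now assume the lemma for $t$ and every accuracy, and fix $\delta$.

**Step 1: Parameters.** Put $\eta=\delta/6$, and choose the following in order.

- An integer $m\ge1$ with $\frac1{m+1}\le\eta$ and $\kappa:=\frac1m\ln\frac1{1-a}\le\delta$.
- An integer $K\ge1$ with $e^{-\kappa K}\le\delta$.
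- A number $\delta'>0$ with $\delta'\le\kappa$, $\ 2K\delta'\le\eta$, and $(K+1)(m+1)h(2\delta')\le\eta^2$.

Let $(U',(X'_i)_{i\in\mathcal N'})$ be the instance for $(t,\delta')$, with uncovered fraction $q'$. We call it the *inner* instance. Finally, let $M$ be an integer that is sufficiently large in terms of all these choices.

**Step 2: The instance.** The universe $U$ is the disjoint union of pieces $U_0,\dots,U_m$, each of size $M$. For $0\le b\le m$, the block $\mathcal N_b$ consists of all triples $(b,Y,i)$ with $Y\subseteq U$, $|Y|\le2\delta'|U|$, and $i\in\mathcal N'$. Let $\mathcal N$ be the union of the blocks.

For large $M$, each block has more than $K$ sellers. Moreover, $n\le(m+1)|\mathcal N'|e^{h(2\delta')(m+1)M}$, so

$$(n+1)^{K+1}e^{-2\eta^2M}\ \le\ \big(2(m+1)|\mathcal N'|\big)^{K+1}e^{-\eta^2M}\ \longrightarrow\ 0\qquad(M\to\infty). \tag{5}$$

Seller $v=(b,Y,i)$ covers $X_v=P_v\cup Y$. Here $Y$ is its side part, and $P_v\subseteq U_b$ is its main part. In particular, $f(\{v\})\le\frac1{m+1}+2\delta'\le\delta$.

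We choose the main parts so that, for every $b$, every $D\subseteq\mathcal N_b$ with $|D|\le K$, and every $o\in\mathcal N_b\setminus D$,

$$\begin{aligned}|P_o\setminus P(D)|&\ge\big(a(1-a)^{|D|}-\eta\big)M,\\ |U_b\setminus(P_o\cup P(D))|&\ge\big((1-a)^{|D|+1}-\eta\big)M.\end{aligned} \tag{6}$$

To see that this is possible, put each point of $U_b$ into each $P_v$, $v\in\mathcal N_b$, independently with probability $a$. Each inequality fails with probability at most $e^{-2\eta^2M}$, and there are at most $(n+1)^{K+1}$ pairs $(D,o)$. By (5), some outcome satisfies all of them. Fix it. The instance is now determined, independently of any auction.

**Step 3: Planting the inner instance.** We claim that for every $R\subseteq U$ there are sets $Y_i\subseteq R$, $i\in\mathcal N'$, with $|Y_i|\le2\delta'|U|$ and

$$\Big|\,|R\setminus(P(D)\cup Y(T))|-q'(T)\,|R\setminus P(D)|\,\Big|\ \le\ \eta|U| \tag{7}$$

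for all $T\subseteq\mathcal N'$ and all $D\subseteq\mathcal N$ with $|D|\le K$.

Choose a uniformly random map $\varphi:R\to U'$, and let $Y_i=\varphi^{-1}(X'_i)$. The mean of $|Y_i|$ is at most $\delta'|U|$. Each point of $R\setminus P(D)$ avoids $Y(T)$ independently with probability $q'(T)$. So the probability that some requirement fails is at most

$$|\mathcal N'|\,e^{-2(\delta')^2|U|}+2^{|\mathcal N'|+1}(n+1)^Ke^{-2\eta^2|U|}.$$

This bound does not depend on $R$, and by (5) it is less than $1$ for large $M$. The claim follows.

**Step 4: The costs.** Fix a deterministic descending auction, and run it on the profile in which every cost is $\kappa$. We define a block index $b^*$ and sellers $o_b\in\mathcal N_b$ for $b\ne b^*$.

- Suppose that at some moment $m$ different blocks have lost a seller. Pause the run at the first such moment. Let $b^*$ be the remaining block, and let $o_b$ be a seller of $\mathcal N_b$ who has exited.
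- Otherwise the run ends with some outcome $S_0$. Let $b^*$ be a block that has lost no seller. Choose $o_b\in\mathcal N_b\setminus S_0$ if this set is non-empty, and choose $o_b\in\mathcal N_b$ arbitrarily if it is empty.

Apply Step 3 to

$$R=\bigcup_{b\ne b^*}(U_b\setminus P_{o_b}).$$

The triples $v_i=(b^*,Y_i,i)$, $i\in\mathcal N'$, are distinct sellers. Let $F$ be the set of these sellers. To each inner profile $c'\in[0,\delta']^{\mathcal N'}$ associate the profile

$$c_{v_i}=\lambda c'_i\quad(i\in\mathcal N'),\qquad\qquad c_v=\kappa\quad(v\notin F).$$

All these costs are at most $\kappa\le\delta$.

Up to the pause, or the end, every offer to block $b^*$ was accepted at cost $\kappa$. Each such offer is therefore also accepted under $c$. All other sellers have unchanged costs. Since the auction is deterministic, its run on $c$ agrees with the uniform run up to that point. Consequently, for every $c'$, the outcome $S$ on $c$ satisfies

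$$|S\setminus F|\le K\quad\Longrightarrow\quad o_b\notin S\ \text{ for all }b\ne b^*. \tag{8}$$

In the first case this holds because each $o_b$ has exited. In the second case $S=S_0$, and $|S\setminus F|\le K$ prevents $S$ from containing a whole block $\mathcal N_b$ with $b\ne b^*$.

Next we define a deterministic descending auction for the inner instance. It simulates the given auction and answers for the sellers outside $F$ using the cost $\kappa$. It forwards an offer $p$ to $v_i$ as the offer $p/\lambda$ to $i$. If $i$ exits, it reports that $v_i$ has exited with cost $\lambda c'_i$. It outputs $T=\{i:v_i\in S\}$.

By the induction hypothesis, there are $c'$ and $O'$ with

$$c'(O')\le\Gamma,\qquad q'(O')\le(1-a)^t+\delta',\qquad q'(T)\ge\Lambda e^{-c'(T)}-\delta'. \tag{9}$$

Take the associated profile $c$, and let $O=\{o_b:b\ne b^*\}\cup\{v_i:i\in O'\}$.

**Step 5: Properties 1 and 2.** First,

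$$c(O)=m\kappa+\lambda c'(O')\le\ln\frac1{1-a}+\lambda\Gamma=\Gamma.$$

Every point that $O$ leaves uncovered lies in $U_{b^*}$ or in $R\setminus Y(O')$. The first line of (6) with $D=\emptyset$ gives $|R|\le(1-a+\eta)|U|$. Using (7) with $D=\emptyset$, and then (9) and $\delta'\le\eta$, we get

$$q(O)\le\eta+(1-a+\eta)\,q'(O')+\eta\le(1-a)^{t+1}+4\eta.$$

**Step 6: Property 3.** Let $D=S\setminus F$, so that $c(S)=\kappa|D|+\lambda c'(T)$. If $|D|>K$, then $\Lambda e^{-c(S)}\le\delta$ and there is nothing to prove. So assume $|D|\le K$. Put $D_b=D\cap\mathcal N_b$ and $y_b=(1-a)^{|D_b|}$, and consider the disjoint union

$$V=\bigcup_{b\ne b^*}\big(P_{o_b}\setminus P(D_b)\big)\ \cup\ \big(R\setminus(P(D)\cup Y(T))\big).$$

The main parts of the sellers in $D$ miss $V$ by construction. The main parts of the sellers in $S\cap F$ lie in $U_{b^*}$, so they miss $V$ too. Their side parts form $Y(T)\subseteq R$, which also misses $V$. Thus $S$ covers points of $V$ only through the side parts of $D$, and these contain at most $2K\delta'|U|\le\eta|U|$ points.

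By (8), we may apply (6) to each pair $(D_b,o_b)$. Together with (7), this gives

$$\begin{aligned}|V|&\ge\sum_{b\ne b^*}(ay_b-\eta)M+q'(T)\sum_{b\ne b^*}\big((1-a)y_b-\eta\big)M-\eta|U|\\&\ge M\big(a+(1-a)q'(T)\big)\sum_{b\ne b^*}y_b-3\eta|U|.\end{aligned}$$

By AM–GM, $\sum_{b\ne b^*}y_b\ge m(1-a)^{|D|/m}=me^{-\kappa|D|}$. Also $mM/|U|\ge1-\eta$. Therefore

$$\begin{aligned}q(S)&\ge e^{-\kappa|D|}\big(a+(1-a)q'(T)\big)-5\eta\\&\ge e^{-\kappa|D|}\big(a+(1-a)\Lambda e^{-c'(T)}\big)-6\eta&&\text{by (9)}\\&\ge\Lambda e^{-\kappa|D|-\lambda c'(T)}-6\eta&&\text{by (4)}\\&=\Lambda e^{-c(S)}-\delta.\end{aligned}$$

This completes the induction. ∎

### B.2 Proofs of the Theorems

**Proof of Theorem 3.2.** Take $a=\theta s$ and $\lambda=1-s$. As $s\downarrow0$,

$$\Gamma=\frac1s\ln\frac1{1-\theta s}\to\theta,\qquad\qquad\ln\frac\Lambda\theta=\frac{1-s}s\ln\frac{1-\theta s}{1-s}\to1-\theta.$$

Fix $s$ such that $\theta\Gamma\le\theta^2+\varepsilon$ and $\theta\ln(\Lambda/\theta)\ge\theta(1-\theta)-\varepsilon/2$. Let $\delta=\varepsilon/2$, choose $t$ with $(1-a)^t\le\varepsilon/2$, and take the instance of Lemma B.1.

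Given an auction, apply the lemma to it with money measured in units of $\theta$. In the original units, we obtain a profile $c$ and a set $O$ with

$$f(O)\ge1-\varepsilon,\qquad c(O)\le\theta\Gamma\le\theta^2+\varepsilon,\qquad q(S)\ge\Lambda e^{-c(S)/\theta}-\delta.$$

The minimum of $\Lambda e^{-x}+\theta x$ over real $x$ is $\theta+\theta\ln(\Lambda/\theta)$. With $x=c(S)/\theta$, it follows that

$$\mathrm{SW}(S)\le1+\delta-(\Lambda e^{-x}+\theta x)\le1-\theta-\theta(1-\theta)+\varepsilon=(1-\theta)^2+\varepsilon.\qquad∎$$

**Proof of Theorem 3.3.** Proposition 3.1 covers $\alpha\le\beta/(1+\beta)$. Suppose that $\alpha>\beta/(1+\beta)$. Decreasing $\alpha$ only strengthens the claim, so we may assume $\alpha\le\beta$.

Apply Theorem 3.2 with $\theta=1/(1+\beta)$. Since $f\le1$ and $\mathrm{SW}(\mathsf{OPT})\ge\mathrm{SW}(O)\ge1-\theta^2-2\varepsilon$,

$$\alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})=\beta\,\mathrm{SW}(\mathsf{OPT})-(\beta-\alpha)f(\mathsf{OPT})\ \ge\ \alpha-\beta\theta^2-2\beta\varepsilon.$$

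We have $(1-\theta)^2+\beta\theta^2=\beta/(1+\beta)$. So the welfare of the auction falls short of the left-hand side by at least

$$\rho=\alpha-\frac\beta{1+\beta}-(1+2\beta)\varepsilon,$$

which is positive for small $\varepsilon$. ∎

## C Omitted Details from Section 4

### C.1 Analysis of the Cascade Oracle

During stage $k$, the active sellers are partitioned into $I,T_1,\dots,T_k$ and the waiting set $Q$. This holds at the start of a phase and is preserved by admissions, exits and changes of stage. In particular, a phase that reaches step 3 has $A=I\cup T_1$. The set $T_1$ only grows. Before the oracle decides to finish, no price falls while its seller is in $I\cup T_1$.

Let $W=w$ if the oracle finishes with $I$, and let $W=f(T_1)/2$ otherwise. In both cases, the final $T_1$ satisfies $f(T_1)/2\le W$.

**Lemma C.1.** *There are at most $2L+1$ phases, and the sum of their targets is at most $8W+\varepsilon$.*

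**Proof.** A takeover requires $\tau<f(\mathcal N)\le2^L\varepsilon$, so there are at most $L$ takeovers. A phase with $I=\emptyset$ either ends in a takeover or is the last phase. Hence the initial target is used once, and each later target at most twice. This bounds the number of phases.

If there is no takeover, the sum of the targets is $\varepsilon$. Otherwise let $\tau^*$ be the final target, so the sum is at most $4\tau^*$. The last takeover produced $w>\tau^*/2$. Its incumbent is either the outcome, or is dismissed when $f(T_1)/2>w$. In both cases $W>\tau^*/2$. ∎

For each phase and each $2\le\ell\le L$, let $\widehat T_\ell$ be level $\ell$ at the end of that phase. If the phase ends in a takeover, use the level just before the admission that causes it. Then $\gamma_\ell f(\widehat T_\ell)$ is at most the target of the phase.

For $1\le j\le L$, let $E_j$ be the union of the final $T_1$ and all sets $\widehat T_\ell$ with $2\le\ell\le j$, over all phases. This set may contain sellers who have exited.

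When the oracle decides to finish, every seller has exited or lies in $I\cup T_1$. Let $\pi_i$ be the quote at the last admission or exit of $i$ up to that moment.

**Lemma C.2.** *For every $1\le j\le L$ and every $i\notin E_j$, we have $(1-\gamma_j)f(i\mid E_j)\le\pi_i$. Moreover, $\gamma_1f(E_1)\le W$, and $\gamma_jf(E_j)\le16W+2\varepsilon$ for all $j$.*

**Proof.** Suppose that $\pi_i$ was recorded in stage $k$. If $k<j$, then $i$ belongs to $T_{k+1}=\widehat T_{k+1}$ of that phase, where $2\le k+1\le j$. This contradicts $i\notin E_j$, so $k\ge j$. The quote was therefore at least $(1-\gamma_j)f(i\mid T_j)$, for the level $T_j$ just before the admission or exit. That level is contained in $E_j$, so submodularity gives the first claim.

The bound for $E_1=T_1$ was noted above. For general $j$, subadditivity and Lemma C.1 give

$$\gamma_jf(E_j)\le2^{1-j}W+(8W+\varepsilon)\sum_{\ell=2}^j2^{\ell-j}=2^{1-j}W+(8W+\varepsilon)(2-2^{2-j})\le16W+2\varepsilon.\qquad∎$$

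**Proof of Theorem 4.1.** Each phase has at most $nL$ admissions. After an admission, $O(n)$ value queries update all marginals with respect to the level that changed. By Lemma C.1, the total number of queries is $O(n^2L^2)$.

The outcome $S$ was built as a single level, say level $\ell$. The quotes of its members telescope to $(1-\gamma_\ell)f(S)$, so $f(S)-\sum_{i\in S}\pi_i=W\ge0$. By (2), payments are at most these quotes, and NAS follows. Put $u=\sum_{i\in S}(\pi_i-c_i)$. Every term is non-negative, and $\mathrm{SW}(S)=W+u$.

A seller outside $E_j$ is not in $T_1$. So it either exited with $\pi_i<c_i+\Delta$, or belongs to the final incumbent, which is then $S$. By Lemma C.2,

$$f(O)\le f(E_j)+\sum_{i\in O\setminus E_j}f(i\mid E_j)\le f(E_j)+\frac{c(O)+u+n\Delta}{1-\gamma_j}.$$

Multiply by $\gamma_j$, and use $\gamma_j/(1-\gamma_j)\le1$ and Lemma C.2 again. This gives

$$\Phi_{1/2}(O)\le\mathrm{SW}(S)+n\Delta,\qquad\quad\Phi_{\gamma_j}(O)\le16\,\mathrm{SW}(S)+2\varepsilon+n\Delta\quad(2\le j\le L). \tag{10}$$

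Since $\Phi_{1/2}(O)=\frac12f(O)-c(O)$, the first guarantee follows.

For the second, we may assume $f(O)>0$. Let $g=1-\sqrt{c(O)/f(O)}\in[0,1]$. We must show that $\mathrm{SW}(S)\ge g^2f(O)/20-\varepsilon-n\Delta$.

- If $g\ge1/3$, then $|g-\frac12|\le g/2$. By (3), $\Phi_{1/2}(O)\ge g^2f(O)/2$, and the first part of (10) suffices.
- If $2^{-L}\le g<1/3$, the interval $(2g/3,\,4g/3]$ contains some $\gamma_j$ with $2\le j\le L$. Then $|g-\gamma_j|\le g/3$ and $1-\gamma_j\ge3/4$. By (3), $\Phi_{\gamma_j}(O)\ge\frac{23}{27}g^2f(O)\ge\frac{16}{20}g^2f(O)$, and the second part of (10) suffices.
- If $g<2^{-L}$, then $g^2f(O)\le\varepsilon$, and the claim follows from $\mathrm{SW}(S)\ge0$. ∎

### C.2 Analysis of the Locking Oracle

**Proof of Theorem 4.2.** There are at most $nL$ admissions and exits. After each one, all quotes can be recomputed with $O(nL)$ value queries.

By (2), a seller who joins $Z$ has

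$$c_i\le p_i<f(i\mid A\setminus\{i\}). \tag{11}$$

This remains true afterwards, because $p_i$ stays fixed and $A$ only shrinks. The outcome is $S=T_L\cup Z$. Telescoping gives $p(T_L)\le\gamma_Lf(T_L)$, while (11) and submodularity give $p(Z)\le f(S)-f(T_L)$. Thus NAS holds.

Fix $k$ and consider the end of stage $k$, when $A=H_k\cup Z$. Up to this time, each $H_j$ with $j\ge k$ has only grown. Telescoping along its growth gives $c(T_j)\le\gamma_jf(H_j)$, and summing over $j\ge k$ gives

$$c(H_k)\le2\gamma_kf(H_k).$$

Every quote so far has included the term for level $k$. So by (2) and submodularity, every seller $i$ who has exited satisfies $\gamma_kf(i\mid H_k)\le c_i+\Delta$.

Let $A'=H_k\cup(Z\cap O)$. Since $O\setminus A'=O\setminus A$,

$$f(A')\ge f(O)-\frac{c(O\setminus A)+\Delta|\mathcal N\setminus A|}{\gamma_k}.$$

By (11), adding the sellers of $Z\setminus O$ to $A'$ one at a time only increases welfare. Using $0\le1-2\gamma_k\le1$, we get

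$$\begin{aligned}\mathrm{SW}(A)\ \ge\ \mathrm{SW}(A')&\ge(1-2\gamma_k)f(A')-c(Z\cap O)\\&\ge(1-2\gamma_k)f(O)-\frac{c(O)+\Delta|\mathcal N\setminus A|}{\gamma_k}.\end{aligned}$$

At most $|A|$ sellers exit later. By (2), each has marginal value less than $c_i+\Delta$ to the other sellers who are active at that time. So each exit lowers the welfare of the active set by at most $\Delta$. Writing $\tilde c=c(O)+n\Delta$, we conclude that

$$\mathrm{SW}(S)\ \ge\ f(O)-\Big(2\gamma_kf(O)+\frac{\tilde c}{\gamma_k}\Big)\qquad\text{for all }1\le k\le L. \tag{12}$$

If $\tilde c\ge f(O)$, the theorem follows from $\mathrm{SW}(S)\ge0$. Otherwise let $x=\sqrt{\tilde c/f(O)}<1$.

- If $x\ge2^{-L}$, choose $k$ with $\gamma_k\in(x/2,x]$. The convex function $\gamma\mapsto2\gamma+x^2/\gamma$ equals $3x$ at both ends of this interval. So the loss in (12) is at most $3xf(O)=3\sqrt{f(O)\tilde c}$.
- If $x<2^{-L}$, choose $k=L$. The loss in (12) is then at most $3\cdot2^{-L}f(O)\le\varepsilon$. ∎
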